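# A martingale rule for meta-plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

To learn quickly from few examples, a network must know which of its synapses should be plastic. Contrastive meta-learning lets each synapse adjust its plasticity by comparing its own weight after two runs of learning. Here we ask how much a synapse can find out about its optimal plasticity from such observations, by any rule, and we answer the question for Gaussian regression tasks. A contrast between finitely many runs either drifts away from the optimum or ignores task variability, whatever its nudging strengths and nonlinearities. A general local rule that uses $q$ runs and does not drift extracts at most a fraction $1-1/q$ of the Fisher information that a task holds about the synapse. This bound is attained by a rule that compares the squared displacement of a weight with the sum of its squared increments. With two runs, this rule is at least as statistically efficient as the exact meta-gradient. In a single pass over $n$ well-conditioned Gaussian inputs in dimension $d$, its error is within a factor $1+O(1/\min(n,d))$ of the Cramér–Rao bound. The exact meta-gradient loses at least a factor of two, even for isotropic inputs.

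## 1 Introduction

Experience changes both the strength of a synapse and the ease with which that strength changes later [1]. One possible purpose of this meta-plasticity is to learn the structure of a family of tasks. Weights that are shared across tasks should become rigid, and weights that differ between tasks should remain plastic.

Zucchet, Schug, von Oswald, Zhao and Sacramento [2] turned this idea into a local rule. In their model, each weight is attracted to a consolidated state with a synapse-specific strength. The network learns a task, then learns it again while being nudged by evaluation data, and each synapse contrasts the two outcomes. As the nudge vanishes, the update approaches the meta-gradient.

Rules of this kind are usually judged by their distance to the meta-gradient. But the meta-gradient of one task is itself a noisy signal, and an animal meets only so many tasks. We therefore ask: *how much of the information in a task can a synapse use, if it sees only its own weight?*

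We determine this amount and present a rule that attains it. The rule (1) has the optimal plasticity as an exact fixed point, without a small nudge; (2) is the most informative local rule for its protocol, for every input distribution; (3) can run in one pass, without an evaluation phase; and (4) in that form nearly matches the best estimator with access to all the data. We also prove that no contrastive rule can have the first property and still learn anything about task variability.

## 2 Background and problem setup

**Problem setup.** We use the complex synapse model of [2]. Synapse $i\le d$ has a weight $\phi_i$, a consolidated state $\omega_i$ and an attraction strength $\lambda_i>0$. We call $v_i=1/\lambda_i$ its plasticity. The data of a task come in $K$ blocks, with losses $l_1,\dots,l_K$. A *protocol* is a list of weight vectors $\beta_1,\dots,\beta_q\in\mathbb R^K$, and its $j$-th *run* returns

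$$\phi_j=\arg\min_\phi\ \sum_{k=1}^K\beta_{jk}\,l_k(\phi)+\frac12\sum_{i=1}^d\lambda_i(\phi_i-\omega_i)^2. \tag{1}$$

If some weights are negative, we consider only data for which (1) is strictly convex. We write $z_j=\phi_j-\omega$ for the displacement after run $j$, and set $z_0=0$. Products and squares of vectors are elementwise, and $\circ$ is the entrywise product of matrices.

**Review of contrastive rules.** The protocol of [2] has a learning block and an evaluation block, with weights $(1,0)$ and $(1,\beta)$. The meta-objective is the expected evaluation loss after the first run. The update for the attraction strength is

$$\Delta_\lambda=\frac{z_1^2-z_2^2}{2\beta}. \tag{2}$$

This instance of equilibrium propagation [3] has bias $O(\beta)$. Symmetric and multi-point differences raise the order of the bias [4, 5]. Exact gradients can be obtained from a continuum of complex nudges [6], and thermal versions follow the gradient of a free-energy difference [7].

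**Review of nonlocal methods.** Chen et al. [8] learn plasticities by implicit differentiation, which involves an inverse Hessian. Chada et al. [9] prove that stochastic meta-gradient descent is consistent for a scalar regularization strength. Likelihood methods [10] and moment methods [11] estimate prior variances directly, using the whole input matrix. For the consolidated state $\omega$ alone, Bai et al. [12] show that dispensing with the evaluation split improves efficiency in a realizable linear model. We know of no earlier information bound for local meta-plasticity, nor of a local rule proved to approach the efficiency of maximum likelihood.

## 3 Martingale meta-plasticity

Rule (2) splits into two terms:

$$\Delta_\lambda=-\frac{z_1(z_2-z_1)}{\beta}-\frac{(z_2-z_1)^2}{2\beta}. \tag{3}$$

The first asks whether new data continue or reverse the change already made. The second makes a synapse more plastic whenever it moves at all. For smooth, strongly convex losses the second term is $O(\beta)$, so the first term alone has the same limit as $\beta\to0$.

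We keep only the first term and apply it repeatedly. A protocol is *cumulative* if $K=q$ and run $j$ gives weight one to blocks $1,\dots,j$ and weight zero to the others. For such a protocol, the *martingale rule* is

$$\Delta_v=\lambda^2\sum_{j=1}^q z_{j-1}(z_j-z_{j-1})=\frac{\lambda^2}{2}\Big[z_q^2-\sum_{j=1}^q(z_j-z_{j-1})^2\Big],\qquad \Delta_\omega=\lambda z_q. \tag{4}$$

Successive posterior means form a martingale that starts at the prior mean. Both updates therefore have mean zero for any learner that returns posterior means under the correct square-integrable prior.

The *online protocol* is the cumulative protocol with one example per block. Its runs are successive states of a single learning episode. A synapse needs its previous weight and one accumulator, and it receives no signal that separates learning from evaluation.

The ingredients of (4) have precedents. The update for $\omega$ is that of Reptile [13], scaled as in [8]. Correlating a weight change with earlier ones is the idea of delta-bar-delta rules [14], and correlations between innovations have long been used to tune Kalman filters [15]. Accumulated squared changes are also used to test whether beliefs are Bayesian [16]. In (4), they replace the nonlocal inverse-Hessian term in the evidence gradient of MacKay [10].

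## 4 Models

### 4.1 Regression tasks

Block $k$ has an input matrix $B_k$, labels $y_k=B_kw+\varepsilon_k$ and loss $l_k(\phi)=\frac12\|y_k-B_k\phi\|^2$. Tasks are independent, with

$$w\sim\mathcal N(\mu,\sigma^2S),\qquad S=\operatorname{diag}(s)\succ0,\qquad \varepsilon_k\sim\mathcal N(0,\sigma^2I).$$

The inputs have an arbitrary joint law. The inputs, $w$ and the noise vectors are independent. We call this a *task family*.

At $(\omega,v)=(\mu,s)$, a run with weights in $\{0,1\}$ returns the posterior mean of $w$ given the blocks it uses. This point thus minimizes the meta-objective among all learning algorithms, and we call it *the optimum*.

Stack all inputs in $A$ and all labels in $y$. Put $V=\operatorname{diag}(v)$, $\Lambda=V^{-1}$ and

$$C=I+AVA^\top,\qquad P=A^\top C^{-1}A,\qquad a=A^\top C^{-1}(y-A\omega).$$

At the optimum, $y\sim\mathcal N(A\mu,\sigma^2C)$ given $A$. The score for $s$ and its Fisher information are therefore

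$$\ell_i=\tfrac12\big(a_i^2/\sigma^2-P_{ii}\big),\qquad \mathcal I=\tfrac12\,\mathbb E[P\circ P]. \tag{5}$$

This is the information available to an observer who sees the whole task and knows $\sigma$.

### 4.2 Local rules

A *local rule* updates the plasticity of synapse $i$ by

$$\Delta_i=f(z_{1,i},\dots,z_{q,i};\,\omega_i,\lambda_i),$$

where $f$ is continuous and of polynomial growth in its first $q$ arguments. The function may depend on the protocol and on $\sigma$. It may not depend on $d$, the block sizes or the inputs.

The rule is a *contrast* if $f=\sum_j g_j(z_{j,i};\omega_i,\lambda_i)$. This covers (2) and its symmetric and multi-point versions.

The rule is *exact* if its mean vanishes at the optimum of every task family. It would be no weaker to require this only when the optimum is unique. Indeed, the mean is linear in the input law, and mixing in small multiples of the identity as inputs makes the optimum unique.

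We compare updates of finite variance by their Godambe information [17]. At the optimum, let $G=\mathbb E[\Delta\ell^\top]$, which is the derivative of the mean update with respect to $s$. Let $\Omega=\mathbb E[\Delta\Delta^\top]$, with pseudoinverse $\Omega^+$. Define

$$\iota_i=G_{ii}^2/\Omega_{ii},\qquad \mathcal J=G^\top\Omega^+G,$$

with $0/0=0$. The number $\iota_i$ is the squared signal-to-noise ratio with which synapse $i$ detects an error in its own plasticity. The matrix $\mathcal J$ plays the same role when all synapses adapt together. Its inverse is the usual asymptotic covariance of the averaged iterates [18], so halving $\mathcal J$ doubles the number of tasks needed.

## 5 Theoretical analyses

Proofs are given in the supplementary materials.

### 5.1 An exact contrast cannot learn plasticity

**Theorem 1.** *Fix any protocol. If a contrast is exact, then its mean given the inputs vanishes whenever $\omega=\mu$, for all $v$ and all $s$. In particular, its information is zero.*

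Additional phases and better nonlinearities can thus reduce the drift at the optimum, but they cannot remove it without removing the signal. The drift can also be decisive. For every $\beta>0$, Section S3 gives a one-synapse family on which the mean dynamics of (2) drive $\lambda$ to zero from every initial value.

### 5.2 Locality costs a fraction $1/q$ of the information

**Theorem 2.** *Let $q\ge2$. For every protocol with $q$ runs, every exact local rule, every task family and every synapse,*

$$\iota_i\le\Big(1-\frac1q\Big)\mathcal I_{ii}.$$

*This also holds if the protocol is drawn at random, independently of the task, and the rule is exact only on average over that draw.*

*The constant is sharp. For every $s$ and every $H\succeq0$, there are inputs with $A^\top A=H$ on which the martingale rule attains equality at all synapses.*

With one fixed run, every local rule is a contrast, so Theorem 1 gives the same formula for $q=1$. The loss arises because a synapse does not know how strongly it is driven. The overall size of its $q$ displacements is therefore uninformative, and only their relative sizes can be used.

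### 5.3 The martingale rule is optimal for every input distribution

For a cumulative protocol, define

$$H_j=\sum_{k\le j}B_k^\top B_k,\qquad P_j=\Lambda-\Lambda(\Lambda+H_j)^{-1}\Lambda,\qquad D_j=P_j-P_{j-1},$$

$$M(v)=\sum_{j<k}\mathbb E[D_j\circ D_k].$$

The matrices $D_j$ are positive semidefinite and sum to $P$. We write $M=M(s)$.

**Theorem 3.** *Fix a cumulative protocol with $q\ge2$ and any task family.*

1. *The martingale rule is exact, with $\mathcal J=M$ and $\iota_i=M_{ii}$.*
2. *Every exact local rule satisfies $\mathcal J\preceq M$. This remains true if the last run gives the last block any weight $\beta>0$.*
3. *For $q=2$, the exact meta-gradient also satisfies $\mathcal J\preceq M$.*

In the protocol of [2], the best choice is therefore the first term of (3) with $\beta=1$, so that evaluation and learning examples count equally. Sending $\beta$ to zero can lose an arbitrarily large factor (Section S3).

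A local algorithm achieves this information without knowing $\sigma$.

**Theorem 4.** *Let $\Theta\subset\mathbb R^d\times(0,\infty)^d$ be a compact box with $(\mu,s)$ in its interior. Assume that $\mathbb EP$ and $M(v)$ are positive definite throughout $\Theta$. After task $t$, add $t^{-2/3}(\Delta_\omega,\Delta_v)$ to $(\omega,v)$ and clip each coordinate to the box.*

*From every initial point, the iterates converge almost surely to $(\mu,s)$. Their averages over $N$ tasks satisfy*

$$\sqrt N\,(\bar\omega_N-\mu,\ \bar v_N-s)\ \Rightarrow\ \mathcal N\big(0,\ \operatorname{diag}(\sigma^2(\mathbb EP)^{-1},\,M^{-1})\big),$$

*with $P$ evaluated at the optimum.*

The first block is the Cramér–Rao bound for $\mu$. The corresponding bound for $s$ is $\mathcal I^{-1}$.

### 5.4 One pass nearly attains the Cramér–Rao bound

In the Fisher norm, the limit law of $\sqrt N(\bar v_N-s)$ has mean square $\operatorname{tr}(\mathcal IM^{-1})$. The Cramér–Rao value is $d$.

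**Theorem 5.** *Let a task have $n\ge2$ independent, identically distributed centered Gaussian inputs $x$. Suppose that the covariance $\Sigma$ of $S^{1/2}x$ has eigenvalues in $[1/(\kappa d),\,\kappa/d]$, where $\kappa\ge1$.*

1. *For the online protocol, the definiteness assumptions of Theorem 4 hold, and*
$$1\le\frac1d\operatorname{tr}(\mathcal IM^{-1})\le1+\frac{C_\kappa}{\min(n,d)},$$
*where $C_\kappa$ depends only on $\kappa$.*
2. *If $\Sigma$ is a multiple of the identity, every cumulative protocol has $M\preceq(1-1/q)\mathcal I$. In particular, the exact meta-gradient has $\mathcal J\preceq\mathcal I/2$ for every split into learning and evaluation data.*

The scaling of $\Sigma$ keeps the signal-to-noise ratio of a label of order one. No relation between $n$ and $d$ is needed, so the theorem covers few-shot learning with $1\ll n\ll d$.

## 6 Discussion

A synapse can learn its optimal plasticity from correlations between its own weight changes. Two observations per task give it at most half of the available information, and a full trajectory can give it nearly all. The rule makes a qualitative prediction: persistent changes should increase plasticity, reversals should decrease it, and successive changes should become uncorrelated once a task family is familiar.

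The impossibility results apply to any rule that is meant to work on a class of tasks containing ours. The convergence and efficiency results are narrower. They assume linear Gaussian tasks with independent weights and exact minimization in (1), and they are asymptotic in the number of tasks. We make no claim for deep networks. Our protocols only reweight real data, so learners that inject calibrated noise or generate synthetic data are not covered. Finally, the factor of two concerns one evaluation split per task, as in [2], and not meta-gradients averaged over many splits.

# Supplementary Materials

## S1 Derivation of the mean update

Fix a cumulative protocol and condition on the inputs. Let $A_j$ and $Y_j$ stack the inputs and labels of the first $j$ blocks, and put $C_j=I+A_jVA_j^\top$. The normal equations and the Woodbury identity give

$$a_j:=\Lambda z_j=A_j^\top C_j^{-1}(Y_j-A_j\omega),\qquad P_j=A_j^\top C_j^{-1}A_j.$$

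Write $m=\mu-\omega$ and $X=S-V$, so that $\mathbb Ea_j=P_jm$. For $j\le k$, let $T$ select the first $j$ blocks from the first $k$. Then

$$\operatorname{Cov}(Y_j,Y_k)=\sigma^2(TC_k+A_jXA_k^\top),\qquad\text{hence}\qquad \operatorname{Cov}(a_j,a_k)=\sigma^2(P_j+P_jXP_k).$$

The increments $b_j=a_j-a_{j-1}$ are therefore jointly Gaussian, with

$$\mathbb Eb_j=D_jm,\qquad \operatorname{Cov}(b_j,b_k)=\sigma^2(\delta_{jk}D_j+D_jXD_k). \tag{6}$$

Rule (4) reads $\Delta_\omega=\sum_jb_j$ and $\Delta_v=\sum_{j<k}b_jb_k$. The diagonal of $D_jXD_k$ is $(D_j\circ D_k)(s-v)$. Averaging over the inputs gives

$$\mathbb E\Delta_\omega=(\mathbb EP)m,\qquad \mathbb E\Delta_v=\sigma^2M(v)(s-v)+\sum_{j<k}\mathbb E[(D_jm)(D_km)]. \tag{7}$$

We also use the residuals $r_j=y_j-B_j(\omega+z_{j-1})$. At the optimum, $r_j=y_j-\mathbb E[y_j\mid y_1,\dots,y_{j-1}]$. Given the inputs, the $r_j$ are thus independent centered Gaussian vectors. If block $j$ is added with weight $\beta$, subtracting the normal equations of successive runs gives

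$$z_j-z_{j-1}=\beta\,(\Lambda+H_{j-1}+\beta B_j^\top B_j)^{-1}B_j^\top r_j. \tag{8}$$

## S2 Theoretical results

The inputs act as nuisance parameters that a synapse cannot observe. We find the constraints they impose on an exact rule and remove the corresponding parts of the score, following the conditional score method [19]. Three lemmas supply the constraints. They are proved in Section S2.6. We omit the arguments $\omega_i,\lambda_i$ of $f$.

**Lemma 1.** *Let $\beta_1,\dots,\beta_q$ be distinct and nonzero, and fix $\omega_1,\lambda_1,\sigma$. Over task families with fixed inputs, taken at their optimum, the vectors $(\operatorname{Var}z_{j,1})_{j\le q}$ cover a nonempty open subset of $\mathbb R^q$.*

**Lemma 2.** *For an exact rule and fixed inputs, $\mathbb Ef(tz_{1,i},\dots,tz_{q,i})=0$ at the optimum for all $t\in[0,1]$. The expectation includes the protocol if it is random.*

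**Lemma 3.** *For the protocols in part 2 of Theorem 3, view $f$ as a function of the $q$ increments $z_{j,i}-z_{j-1,i}$. The rule is exact if and only if the average of $f$ over all $2^q$ sign changes of the increments is identically zero.*

### S2.1 Proof of Theorem 1

Merge runs with equal weights. A run with zero weights has $z_j=0$ and contributes a constant, which we absorb into another term. If no other term exists, the rule is constant and hence zero. We may therefore apply Lemma 1.

For $\xi\sim\mathcal N(0,1)$, put $\psi_j(t)=\mathbb Eg_j(\sqrt t\,\xi)$. As the integral of a function of polynomial growth against the heat kernel, $\psi_j$ is analytic on $(0,\infty)$. It is continuous at zero.

By exactness and Lemma 1, $\sum_j\psi_j(t_j)=0$ on an open box. Varying one coordinate at a time shows that each $\psi_j$ is constant on an interval, and hence on $[0,\infty)$. These constants sum to zero.

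Whenever $\omega=\mu$, each $z_{j,i}$ is a centered Gaussian given the inputs. Its contribution to the mean update is a value of $\psi_j$, so the mean update is zero. ∎

### S2.2 Proof of Theorem 2

Work at the optimum and condition on the inputs. Put

$$\xi=C^{-1/2}(y-A\mu)/\sigma\sim\mathcal N(0,I),\qquad g=C^{-1/2}Ae_i.$$

Then $\|g\|^2=P_{ii}$ and $\ell_i=\frac12[(g^\top\xi)^2-\|g\|^2]$.

The observations of synapse $i$ are $L\xi$, where $L$ has $q$ rows and depends only on the inputs and the protocol. Let $\Pi$ be the orthogonal projection onto the row space of $L$, and let $\rho\le q$ be its rank.

The density of $t\Pi\xi$ relative to that of $\Pi\xi$, evaluated at $\Pi\xi$, is $t^{-\rho}\exp\big(\tfrac12(1-t^{-2})\|\Pi\xi\|^2\big)$. For $t\in[\frac12,1]$, its derivative is bounded by a constant times $1+\|\Pi\xi\|^2$. Since $\Delta_i$ is square integrable, we can differentiate Lemma 2 from the left at $t=1$:

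$$\mathbb E\big[\Delta_i(\|\Pi\xi\|^2-\rho)\big]=0. \tag{9}$$

Given the protocol, $\Delta_i$ is a function of $\Pi\xi$. With $\bar g=\Pi g$,

$$\mathbb E[\ell_i\mid\Pi\xi]=\tfrac12\big[(\bar g^\top\xi)^2-\|\bar g\|^2\big].$$

Together with (9), this gives $\mathbb E[\Delta_i\ell_i]=\mathbb E[\Delta_i\tilde\ell]$, where

$$\tilde\ell=\tfrac12(\xi^\top Q\xi-\operatorname{tr}Q),\qquad Q=\bar g\bar g^\top-\frac{P_{ii}}q\,\Pi.$$

Write $\|\bar g\|^2=\alpha P_{ii}$ with $\alpha\in[0,1]$. Given the inputs and the protocol,

$$\mathbb E\tilde\ell^{\,2}=\tfrac12\operatorname{tr}Q^2=\frac{P_{ii}^2}{2}\Big(\alpha^2-\frac{2\alpha}q+\frac\rho{q^2}\Big)\le\frac{P_{ii}^2}{2}\Big(1-\frac1q\Big).$$

The inequality holds because the bracket is convex in $\alpha$, with endpoint values at most $1/q$ and $1-1/q$. Averaging over the inputs and the protocol, and applying Cauchy–Schwarz, gives $G_{ii}^2\le\Omega_{ii}(1-1/q)\mathcal I_{ii}$.

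For sharpness, define $H_j$ by

$$(\Lambda+H_j)^{-1}=\Big(1-\frac jq\Big)\Lambda^{-1}+\frac jq(\Lambda+H)^{-1}.$$

These matrices increase from $0$ to $H$, so we may take $B_j=(H_j-H_{j-1})^{1/2}$. Then $D_j=P/q$ and $M=(1-1/q)\mathcal I$. Part 1 of Theorem 3, proved next, gives equality. ∎

### S2.3 Proof of Theorem 3

At the optimum, (6) shows that the $b_j$ are conditionally independent with laws $\mathcal N(0,\sigma^2D_j)$. The products $b_jb_k$ for distinct pairs $j<k$ are centered and uncorrelated. Hence $\mathbb E\Delta_v=0$ and $\mathbb E[\Delta_v\Delta_v^\top]=\sigma^4M$.

Since $a=\sum_jb_j$, the score (5) decomposes as

$$\ell=\frac{\Delta_v}{\sigma^2}+\ell^{\rm even},\qquad \ell^{\rm even}=\frac12\Big(\frac1{\sigma^2}\sum_jb_j^2-\operatorname{diag}P\Big).$$

Changing the signs of any of the residuals $r_j$ preserves their joint law. By (8), it changes the signs of the corresponding increments, whatever the weight of the last block, and it leaves $\ell^{\rm even}$ unchanged. Any update $\Delta$ whose average over these sign changes vanishes is therefore orthogonal to $\ell^{\rm even}$. It satisfies

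$$G=\mathbb E[\Delta\Delta_v^\top]/\sigma^2.$$

Thus $\mathcal J=G^\top\Omega^+G$ is the covariance of the orthogonal projection of $\Delta_v/\sigma^2$ onto the span of the components of $\Delta$. It follows that $\mathcal J\preceq M$.

For $\Delta=\Delta_v$ we obtain $G=\sigma^2M$ and $\Omega=\sigma^4M$, which proves part 1. Part 2 follows from Lemma 3.

For part 3, differentiating the normal equations of the first run gives

$$-\nabla_v\,l_2(\omega+z_1)=(\Lambda z_1)\big(\Lambda(\Lambda+H_1)^{-1}B_2^\top r_2\big).$$

This is odd in $r_2$, so its average over sign changes vanishes. ∎

### S2.4 Proof of Theorem 4

We follow the averaging argument of [18]. We have $0\preceq P_j\preceq\Lambda$ and $\mathrm dP_j=-P_j(\mathrm dV)P_j$. On $\Theta$, the $D_j$ are thus bounded and Lipschitz in $v$, uniformly in the inputs. By (6), the updates have uniformly bounded fourth moments, and their covariance is continuous on $\Theta$.

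Let $e=(e_\omega,e_v)=(\omega-\mu,v-s)$, and let $h$ be the mean update. By compactness, $\mathbb EP\succeq\gamma I$ and $\sigma^2M(v)\succeq\gamma I$ on $\Theta$ for some $\gamma>0$. The last term of (7) is $O(\|e_\omega\|^2)$, so its norm is at most $c\|e_\omega\|$ on $\Theta$ for some $c>0$. In the weighted norm $\|e\|_*^2=(c/\gamma)^2\|e_\omega\|^2+\|e_v\|^2$,

$$\langle e,h\rangle_*\le-\gamma\|e\|_*^2+c\|e_\omega\|\|e_v\|\le-\frac\gamma2\|e\|_*^2.$$

Clipping does not increase this norm. With $\eta_t=t^{-2/3}$,

$$\mathbb E\big[\|e_{t+1}\|_*^2\mid\text{past}\big]\le(1-\gamma\eta_t)\|e_t\|_*^2+O(\eta_t^2).$$

Since $\eta_t-\eta_{t+1}=o(\eta_t^2)$, induction gives $\mathbb E\|e_t\|^2=O(\eta_t)$. Since $\sum_t\eta_t^2<\infty$, the supermartingale convergence theorem then gives $e_t\to0$ almost surely. Also $\sum_t\eta_t^2\|\Delta_t\|^2<\infty$ almost surely. The steps therefore tend to zero, and clipping occurs only finitely often.

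By (7), $h=-We+O(\|e\|^2)$, where $W=\operatorname{diag}(\mathbb EP,\sigma^2M)$ is evaluated at the optimum. Let $\zeta_t$ be the update minus its conditional mean. Summing the recursion yields

$$W\sum_{t\le N}e_t=\sum_{t\le N}\zeta_t+\sum_{t\le N}\frac{e_t-e_{t+1}}{\eta_t}+O\Big(\sum_{t\le N}\|e_t\|^2\Big)+R_N,$$

where the clipping term $R_N$ is almost surely bounded. The third term has expectation $O(N^{1/3})$. Summation by parts bounds the expected norm of the second by $O(N^{1/3}+\sum_{t\le N}t^{-2/3})=O(N^{1/3})$.

The $\zeta_t$ are martingale differences with bounded fourth moments. Their conditional covariances converge almost surely to $\operatorname{diag}(\sigma^2\mathbb EP,\sigma^4M)$, whose off-diagonal block vanishes because it is an odd Gaussian moment. Dividing by $\sqrt N$, applying the martingale central limit theorem and multiplying by $W^{-1}$ proves the claim. ∎

### S2.5 Proof of Theorem 5

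Rescaling the inputs by $S^{1/2}$ changes $\mathcal I$ and $M$ by the same diagonal congruence. We may thus assume $S=V=I$. Expanding $P=\sum_jD_j$ gives

$$\mathcal I-M=\frac12\sum_j\mathbb E[D_j\circ D_j]. \tag{10}$$

By the Schur product theorem, which we use repeatedly below, this matrix is positive semidefinite.

**Part 1.** Let $\nu=\min(n,d)$ and $F_t=(I+H_t)^{-1}$. The Sherman–Morrison formula gives

$$D_t=u_tu_t^\top,\qquad u_t=\frac{F_{t-1}x_t}{\sqrt{1+x_t^\top F_{t-1}x_t}}.$$

Write $\mathbb E_t$ for expectation given $x_1,\dots,x_{t-1}$. For a fixed vector $p$,

$$\mathbb E\big[(p^\top x)^2(1+\|x\|^2)\big]=(1+\operatorname{tr}\Sigma)\,p^\top\Sigma p+2p^\top\Sigma^2p\le4\kappa\,p^\top\Sigma p.$$

By Cauchy–Schwarz, $\mathbb E[(p^\top x)^2/(1+\|x\|^2)]\ge p^\top\Sigma p/(4\kappa)$. Since $F_{t-1}\preceq I$,

$$\mathbb E_tD_t\succeq\frac{F_{t-1}\Sigma F_{t-1}}{4\kappa}. \tag{11}$$

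We first bound the lost information. The Gaussian fourth moment, the bound $(F_{t-1}\Sigma F_{t-1})_{ii}\le\kappa/d$ and (11) give

$$\mathbb E_tu_{t,i}^4\le3(F_{t-1}\Sigma F_{t-1})_{ii}^2\le\frac{12\kappa^2}d\,\mathbb E_tu_{t,i}^2.$$

Also $\sum_t\|u_t\|^2=\operatorname{tr}P\le\nu$, because $P\preceq I$ has rank at most $\nu$. By (10),

$$\operatorname{tr}(\mathcal I-M)\le6\kappa^2\nu/d. \tag{12}$$

We next bound $M=\sum_{t<n}\mathbb E[P_t\circ D_{t+1}]$ from below. We have $P_t\succeq H_t/(1+\|H_t\|)$. By (11),

$$\mathbb E_{t+1}D_{t+1}\succeq\frac{I}{4\kappa^2d\,(1+\|H_t\|)^2}.$$

Therefore

$$M\succeq\frac1{4\kappa^2d}\sum_{t<n}\mathbb E\Big[\frac{H_t\circ I}{(1+\|H_t\|)^3}\Big].$$

A standard Gaussian $t\times d$ matrix has expected operator norm at most $\sqrt t+\sqrt d$ [20]. For $1\le t\le d$ this gives $\mathbb E\|H_t\|^{1/2}\le2\sqrt\kappa$. By Markov's inequality, $\|H_t\|\le1600\kappa$ with probability at least $19/20$.

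The entry $(H_t)_{ii}$ has law $\Sigma_{ii}\chi_t^2$. By the Paley–Zygmund inequality, it is at least $t/(2\kappa d)$ with probability at least $1/12$. For each $i$, both events hold with probability at least $1/30$. Summing over $t\le\min(n-1,d)$, a range of length at least $\nu/2$, gives

$$M\succeq c_\kappa(\nu/d)^2I \tag{13}$$

for some $c_\kappa>0$. Combining (10), (12) and (13),

$$0\le\operatorname{tr}(\mathcal IM^{-1})-d=\operatorname{tr}\big(M^{-1}(\mathcal I-M)\big)\le\frac{6\kappa^2}{c_\kappa}\,\frac d\nu.$$

For any other positive $v$, the covariance of $V^{1/2}x$ satisfies the same hypothesis with another finite $\kappa$. Thus (11) and (13) also give the definiteness required in Theorem 4.

**Part 2.** From (10),

$$(q-1)\mathcal I-qM=\frac12\sum_{j<k}\mathbb E[(D_j-D_k)\circ(D_j-D_k)].$$

This is nonnegative when $d=1$. For $d\ge2$, the law of $Z=D_j-D_k$ is invariant under orthogonal conjugation. Hence $\mathbb E[Z\circ Z]$ has diagonal entries $\alpha=\mathbb EZ_{11}^2$ and off-diagonal entries $\alpha'=\mathbb EZ_{12}^2$.

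A rotation by $\pi/4$ shows that $Z_{12}$ has the law of $(Z_{11}-Z_{22})/2$, so $0\le\alpha'\le\alpha$. It follows that

$$\mathbb E[Z\circ Z]=(\alpha-\alpha')I+\alpha'\mathbf 1\mathbf 1^\top\succeq0.$$

This proves $M\preceq(1-1/q)\mathcal I$. The claim about the meta-gradient follows from part 3 of Theorem 3. ∎

### S2.6 Proof of technical lemmas

**Proof of Lemma 1.** Write $\lambda=\lambda_1$. First consider one synapse, and give block $k$ the single input $\sqrt{\lambda h_k}$. Solving (1) at the optimum gives $\operatorname{Var}z_j=(\sigma^2/\lambda)R_j(h)$, where

$$R_j(h)=\frac{(\beta_j^\top h)^2+\sum_k\beta_{jk}^2h_k}{(1+\beta_j^\top h)^2}.$$

The numerator is a nonzero quadratic that vanishes at $h=0$, so it is not a multiple of the denominator. Thus $R_j$ has a pole along the hyperplane $1+\beta_j^\top h=0$. These hyperplanes are distinct, so the $R_j$ are linearly independent as rational functions, and hence on every open set.

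We can therefore choose positive vectors $h^{(1)},\dots,h^{(q)}$ such that the matrix $(R_j(h^{(l)}))_{j,l}$ is invertible. We take them small enough to make all runs strictly convex.

Now take $q+1$ synapses with equal meta-parameters, and an orthonormal basis $o_0,\dots,o_q$ of $\mathbb R^{q+1}$. Give block $k$ the rows $(\lambda h_k^{(l)})^{1/2}o_l^\top$ for $l=1,\dots,q$. In this basis, (1) splits into independent scalar problems, with no displacement along $o_0$. Hence

$$\operatorname{Var}z_{j,1}=\frac{\sigma^2}\lambda\sum_{l=1}^q\pi_lR_j(h^{(l)}),\qquad \pi_l=(o_l)_1^2.$$

Every positive vector $\pi$ with $\sum_l\pi_l<1$ arises from some basis. The image of this open set under an invertible linear map is open. ∎

**Proof of Lemma 2.** Add a synapse $i'$ with the same meta-parameters and the same task mean and variance as $i$. If $i$ had the input column $x$, give the two synapses the columns $tx$ and $\sqrt{1-t^2}\,x$.

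The penalty on $\phi-\omega$ and the law of $w-\mu$ are both isotropic in these two coordinates. A rotation turns the new problem into the old one, with one additional coordinate that has no input and does not move. The displacements of synapse $i$ in the new problem thus have the joint law of $(tz_{1,i},\dots,tz_{q,i})$. Exactness for the new family proves the claim. ∎

**Proof of Lemma 3.** Let $\bar f$ be the average of $f$ over sign changes. By (8), the increments are independent centered Gaussians at the optimum, given the inputs. So $\mathbb Ef=\mathbb E\bar f$, and $\bar f=0$ implies exactness.

Conversely, consider one synapse with block inputs $\sqrt{\lambda h_j}$, and put $\bar h_j=h_1+\dots+h_j$. By (8), the increments have variances $(\sigma^2/\lambda)t_j$, where

$$t_j=\frac1{1+\bar h_{j-1}}-\frac1{1+\bar h_j}\quad(j<q),\qquad t_q=\frac{\beta^2h_q\big(1+h_q/(1+\bar h_{q-1})\big)}{(1+\bar h_{q-1}+\beta h_q)^2}.$$

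All positive $t_1,\dots,t_{q-1}$ with sum below $1/2$ are attained, and then $\bar h_{q-1}<1$. As $h_q$ ranges over $[0,1]$, $t_q$ takes every value in $[0,\beta^2/(2+\beta)^2]$. Exactness thus gives $\mathbb E\bar f=0$ for an open set of variance vectors.

Since $\bar f$ is even in each argument, this means that the Laplace transform of

$$u\mapsto\frac{\bar f(\sqrt{u_1},\dots,\sqrt{u_q})}{\sqrt{u_1\cdots u_q}},\qquad u\in(0,\infty)^q,$$

vanishes on an open set. By analyticity and uniqueness of Laplace transforms, $\bar f=0$ almost everywhere, and hence everywhere by continuity. ∎

## S3 Two analytical examples

Both examples have one synapse, one learning input, one evaluation input and $s=\sigma=1$.

**Collapse of the contrastive rule.** Fix $\beta>0$. Let the pair of inputs be $(1,1)$ with probability $1/3$, and $(0,\beta^{-1/2})$ otherwise. Put $u=\mathbb E(w-\omega)^2\ge1$. For the first kind of task,

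$$\mathbb E[z_2^2-z_1^2]=\frac{(1+\beta)^2u+1+\beta^2}{(1+\beta+\lambda)^2}-\frac{u+1}{(1+\lambda)^2}\ge-\frac{2\beta}{(1+\lambda)^3}.$$

The inequality holds because the coefficient of $u$ is nonnegative and $x\mapsto x^{-2}$ is convex. For the second kind, the same expectation equals $(u+\beta)/(1+\lambda)^2$. Rule (2) therefore satisfies

$$\mathbb E\Delta_\lambda\le-\frac1{3\beta(1+\lambda)^2}\qquad\text{for all }\omega\text{ and all }\lambda>0.$$

Its mean dynamics reach $\lambda=0$ in finite time, although the optimum is $\lambda=1$. On the first kind of task, the mean squared weight error then tends to $1$ instead of $1/2$. The excess meta-objective in this limit is at least $1/12$, for every $\beta$. This is compatible with the error bound of [2], whose constants grow with the size of the inputs.

**Inefficiency of the meta-gradient.** Let the learning input be $1$ and the evaluation input be $x$. At the optimum, $z_1\sim\mathcal N(0,1/2)$ and $r_2\sim\mathcal N(0,1+x^2/2)$ are independent given $x$. The negative meta-gradient is $z_1xr_2/2$, and the martingale update is $z_1xr_2/(2+x^2)$. By Section S2.3, the ratio of their informations is

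$$\frac M{\mathcal J}=\frac{\mathbb E\big[x^2/(1+x^2/2)\big]\ \mathbb E\big[x^2(1+x^2/2)\big]}{(\mathbb Ex^2)^2}.$$

For $k\ge1$, let $x^2=k$ with probability $1/k$, and $x^2=1$ otherwise. The two factors in the numerator are at least $2/3$ and $k/2$, and the denominator is at most $4$. The ratio is thus at least $k/12$, which is unbounded.
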